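# Limits of Time-Invariant Primal-Dual Algorithms: A Trade-Off Between the Two Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of a primal-dual algorithm for linearly constrained, smooth, strongly convex optimization depends on the condition numbers $\kappa_f$ of the objective and $\kappa_A$ of the constraint matrix. We ask how fast one fixed linear time-invariant algorithm, with any finite memory, can be across all values of these numbers.

Suppose that each iteration makes one gradient or proximal call and one product with each of $A$ and $A^\top$, and that the algorithm converges linearly for all $\kappa_f,\kappa_A$. We prove that, for some fixed $\tau>0$ and all $\kappa_f,\kappa_A^2\ge2$, it needs on the order of $\max\{\kappa_f/\tau,\ \tau\kappa_A^2\}$ iterations per digit. An explicit family attains this bound for every $\tau$, up to an absolute constant. Such an algorithm can therefore have the optimal order only near one ray $\kappa_f\propto\kappa_A^2$.

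We also give a lower bound for any number of calls per iteration that assumes convergence on only one class of problems. It determines, up to logarithms, the period that a parameter schedule needs in order to escape the trade-off.

## 1 Introduction

Primal-dual methods go back to Arrow, Hurwicz, and Uzawa [2]. They solve the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad Ax=b \tag{1}$$

without projecting onto the feasible set. Following the robust control viewpoint of [3], Van Scoy, Simpson-Porco, and Lessard [1] model such a method as a linear time-invariant system in feedback with $\nabla f$ and $A$. They certify its worst-case rate with a linear matrix inequality (LMI). They observe that the rate of a fixed algorithm is monotone in the two condition numbers, and they leave the optimization of its parameters open. We ask which functions of the two condition numbers can be attained by a fixed algorithm.

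When both numbers are known, the best order is settled. One needs $\Omega(\sqrt{\kappa_f}\,\kappa_A)$ matrix-vector products per digit [4, 5]. This order is attained with a Chebyshev inner loop [5], and Li and Grigas [6] recently attained it with a single loop. These results treat one class of problems at a time. They leave open whether a single algorithm can be optimal on several classes, which matters because the smallest curvature and the smallest singular value are seldom known.

The closest earlier result is that of Arjevani and Shamir [7]. In unconstrained optimization, they show that a method with predetermined coefficients cannot have complexity $O(\kappa_f^{p})$ with $p<1$ for all $\kappa_f$ (with their normalization of the guarantee). Our technique descends from gain-margin theory [8], which was used to derive limits on optimization algorithms in [9, 10] and to design primal-dual methods in [11]. To our knowledge, none of these works bounds the rate on one class of constrained problems in terms of the rate on another.

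**Contributions:** All lower bounds concern algorithms with linear updates, constant coefficients, and finite memory. The time constant $T(\kappa_f,\kappa_A)$ is the asymptotic worst-case number of iterations that reduces the error by a factor $e$.

- Consider single-loop algorithms that converge linearly for all condition numbers. We prove that
$$T(\kappa_f,1)\,T(1,\kappa_A)\ \ge\ \tfrac1{16}(\kappa_f-1)(\kappa_A^2-1).$$
We also show that, up to an absolute constant and for $\kappa_f,\kappa_A^2\ge2$, each such algorithm is dominated by a member of one explicit family (Theorems 1 and 2). In the region $2\le\kappa_f\le\kappa_A^2$, the dominating algorithm can be taken from the family studied in [1].
- Now assume only convergence on a single class with $\kappa_f\ge8$ and $\kappa_A\ge2$. For single-loop algorithms, we show that the cost $\sqrt{\kappa_f}\,\kappa_A$ is already incurred on one of two easy subclasses, in which one of the condition numbers is at most 2. With a fixed number of calls per iteration, we lose only a logarithm (Theorem 3).
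- Consider periodic parameter schedules that converge for $\kappa_f,\kappa_A^2\le K$. To be nearly optimal throughout this range, a period of order $K$ is necessary and sufficient, up to logarithms (Corollary 2).

## 2 Time-invariant primal-dual iterations

We use the problem class of [1]. After rescaling $f$ and the constraint, it is described as follows.

1. The function $f$ is $(1/\kappa_f)$-strongly convex and has a 1-Lipschitz gradient.
2. The matrix $A\in\mathbb R^{r\times n}$ has full row rank, and its singular values lie in $[1/\kappa_A,1]$.

Let $\mathcal P(\kappa_f,\kappa_A)$ be the set of all such problems, in all dimensions. These sets grow with $\kappa_f$ and $\kappa_A$. We write $(x_\star,\lambda_\star)$ for the primal-dual solution. The iteration analyzed in [1] is

$$\begin{aligned}
x_{k+1}&=x_k-\alpha_x\big[\nabla f(x_k)+A^\top\lambda_k+\mu A^\top(Ax_k-b)\big],\\
\lambda_{k+1}&=\lambda_k+\alpha_\lambda\big[A(x_k+\gamma(x_{k+1}-x_k))-b\big],
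\end{aligned}\tag{2}$$

with $\mu\ge0$ and $\gamma\in[0,2]$.

We consider a much larger class. An *algorithm* carries $M\ge1$ vectors from one iteration to the next, each either primal (in $\mathbb R^n$) or dual (in $\mathbb R^r$). An iteration is a fixed finite list of instructions of the following kinds:

- a linear combination, with constant real coefficients, of primal vectors, or of dual vectors and $b$;
- a product with $A$ or $A^\top$;
- a *call to $f$*, which takes a primal vector $p$ and a constant $t\ge0$, and returns $y$ and $u=\nabla f(y)$ satisfying $y=p-tu$.

A call is a gradient evaluation if $t=0$ and a proximal step if $t>0$. We refer to $y$ as its *query point*.

The algorithm has *type $(N,d)$*, with $N,d\ge1$, if an iteration contains $N$ calls to $f$ and at most $d$ products with each of $A$ and $A^\top$. It is *single-loop* if it has type $(1,1)$. Iteration (2) is single-loop once the residual $Ax_k-b$ is stored. So are the Condat–Vũ [14, 15] and Chambolle–Pock [16] methods for (1), with or without constant momentum terms.

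Let $y_k^1,\dots,y_k^N$ be the query points of iteration $k$. Define

$$\rho(\kappa_f,\kappa_A)=\sup\ \limsup_{k\to\infty}\ \max_i\|y_k^i-x_\star\|^{1/k},\qquad T(\kappa_f,\kappa_A)=\frac1{\log(1/\rho(\kappa_f,\kappa_A))}.$$

The supremum is over all problems in $\mathcal P(\kappa_f,\kappa_A)$ and all initial states, and we set $T=\infty$ if $\rho\ge1$. The algorithm *converges on* $\mathcal P(\kappa_f,\kappa_A)$ if $T(\kappa_f,\kappa_A)<\infty$. It is *universally convergent* if it converges on every such class. For a universally convergent algorithm, a wrong guess of the condition numbers costs only speed.

### 2.1 Literature on known rates

For (2), the bounds used for comparison in [1] are $T=O(\kappa_f^3\kappa_A^4)$ without extrapolation [12] and $T=O(\kappa_f\kappa_A^2)$ with extrapolation [13]. The method of [11] gives $T=O(\kappa_f+\kappa_A^2)$ with a bounded number of products. The single-loop methods of [6] give $T=O(\sqrt{\kappa_f}\,\kappa_A)$ with parameters that depend on both condition numbers.

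In particular, suitably tuned methods solve $\mathcal P(\kappa_f,1)$ with $T=O(\sqrt{\kappa_f})$ and $\mathcal P(2,\kappa_A)$ with $T=O(\kappa_A)$. The lower bounds of [4, 5, 6] do not prevent one algorithm from doing both.

## 3 Limits on the convergence rate

### 3.1 Transfer matrices

Our lower bounds use only quadratic problems with

$$n=2,\qquad A=\begin{bmatrix}\sqrt w&0\end{bmatrix},\qquad b=0. \tag{3}$$

Replace the relation $u=\nabla f(y)$ in every call by $u=y+\eta$, where $\eta$ is an external input. The two coordinates then decouple into linear systems of order at most $M$. Let $S_w(z)$ be the $N\times N$ transfer matrix from $\eta$ to $y$ in the first coordinate. The transfer matrix in the second coordinate is $S_0(z)$.

An instruction uses only earlier results. Hence $S_w(\infty)$ is lower triangular. Its diagonal entries have the form $-t/(1+t)\in(-1,0]$ and do not depend on $w$.

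For $0<T\le\infty$, define

$$\mathbb E(T)=\{z:|z|>e^{-1/T}\}\cup\{\infty\}.$$

The proofs of all propositions are in the appendix.

**Proposition 1 (Necessary conditions).** *Suppose $T(\kappa_f,\kappa_A)\le T$ with $0<T<\infty$, and let $w\in[\kappa_A^{-2},1]$. Then $S_w$ and $S_0$ are holomorphic on $\mathbb E(T)$, and there*

$$\det(I+a_1S_w+a_0S_0)\ne0\quad\text{whenever } a_0,a_1\ge0,\ \ a_0+a_1\le1-1/\kappa_f. \tag{4}$$

*Moreover, $S_w(1)\mathbf 1=0$ and $S_0(1)\mathbf 1=-\mathbf 1$.*

### 3.2 Growth estimates

The first estimate is a standard form of Harnack's inequality.

**Proposition 2 (Functions omitting a ray).** *Let $g$ be holomorphic on $\mathbb E(T)$ and omit $(-\infty,0]$, and let $s>0$.*

*(a) If $g(\infty)>0$ and $|z|=e^{s-1/T}$, then $\tanh^2(s/2)\le|g(z)|/g(\infty)\le\coth^2(s/2)$.*

*(b) If $T<\infty$ and $g$ is real on the real axis, then $(1+sT)^{-2}\le g(e^s)/g(1)\le(1+sT)^2$. In particular, $|g'(1)|\le2T\,g(1)$.*

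For the next two estimates, fix $\kappa_f\ge8$ and $\kappa_A\ge2$. Fix also an algorithm of type $(N,d)$ that converges on $\mathcal P(\kappa_f,\kappa_A)$. Set $w_0=\kappa_A^{-2}$ and

$$T_*=\max\{1,\ T(\kappa_f,1),\ T(2,\kappa_A)\},\qquad \Phi_w=I+(1-1/\kappa_f)S_w,\qquad \Psi=\Phi_{w_0}\Phi_0^{-1}. \tag{5}$$

Apply Proposition 1 to $\mathcal P(2,\kappa_A)$ for $S_{w_0}$, and to $\mathcal P(\kappa_f,1)$ for $\Phi_0^{-1}$. It shows that $\Psi$ is holomorphic on $\mathbb E(T_*)$ and that

$$\Psi(1)\mathbf 1=\kappa_f\mathbf 1. \tag{6}$$

The matrix $\Psi$ compares the response in a weakly constrained direction with the response in an unconstrained one. By (6), these differ greatly in steady state. The next result says that they differ little on time scales shorter than $\kappa_A/d$. We write $\operatorname{spr}$ for the spectral radius.

**Proposition 3 (Outside the unit circle).** *For $|z|=e^s$ with $s>0$,*

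$$\operatorname{spr}\Psi(z)\le\Lambda(s):=1+\frac{4d^2}{(\kappa_A^2-1)s^2}.$$

**Proposition 4 (Inside the unit circle).** *If $d\,T_*\le\sqrt{\kappa_f}\,\kappa_A$, then for $|z|=e^{-1/(2T_*)}$,*

$$\log\operatorname{spr}\Psi(z)\le\Gamma:=9\min\{N,M\}\log(N\kappa_f\kappa_A).$$

### 3.3 Single-loop algorithms

Our first main result says that one number limits the rate of an algorithm on all classes at once.

**Theorem 1 (Trade-off).** *For every universally convergent single-loop algorithm, there is a $\tau>0$ such that, for all $\kappa_f,\kappa_A\ge1$,*

$$T(\kappa_f,1)\ge\frac{\kappa_f-1}{4\tau}\qquad\text{and}\qquad T(1,\kappa_A)\ge\frac{\tau(\kappa_A^2-1)}4 .$$

*Consequently, $T(\kappa_f,\kappa_A)\ge\frac18\max\{\kappa_f/\tau,\ \tau\kappa_A^2\}$ whenever $\kappa_f,\kappa_A^2\ge2$.*

*Proof.* Open the loop at the single product with $A$. Let $p$ be the first coordinate of the vector being multiplied. This signal returns to the primal vectors only through the single product with $A^\top$, so it picks up the factor $w$. Thus

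$$y=S_0\eta+G_1\pi,\qquad p=G_2\eta+H\pi,\qquad \pi=wp,$$

where $G_1,G_2,H$ are real rational functions independent of $w$. With $G=G_1G_2$, we obtain

$$S_w=S_0+\frac{wG}{1-wH}.$$

There are no algebraic loops, so $G(\infty)=H(\infty)=0$.

By Proposition 1, $G\not\equiv0$, and $(1/w-H)/G\to1$ as $z\to1$ for every $w\in(0,1]$. Comparing two values of $w$ gives $1/G\to0$, and then $H/G\to-1$. So $H$ has a pole at $1$, and $X=1/(1-H)$ satisfies $X(1)=0$.

*Step 1: the two rates.* Let $\kappa_A>1$ and $T(1,\kappa_A)<T<\infty$. We claim that $H$ omits $[1,\kappa_A^2]$ on $\mathbb E(T)$. Otherwise, since $H$ is an open map, it takes values in this interval at infinitely many points of $\mathbb E(T)$. At one of these points $G\ne0$. That point is a pole of $S_w$ for some $w\in[\kappa_A^{-2},1]$, contrary to Proposition 1.

It follows that $1+(\kappa_A^2-1)X$ is holomorphic on $\mathbb E(T)$, omits $(-\infty,0]$, and equals $1$ at $z=1$.

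Similarly, let $T(\kappa_f,1)<T<\infty$. By (4), the function $1+(1-1/\kappa_f)S_0$ omits $(-\infty,0]$ on $\mathbb E(T)$, and it equals $1/\kappa_f$ at $z=1$. Applying Proposition 2(b) to both functions gives

$$(\kappa_f-1)|S_0'(1)|\le2T(\kappa_f,1),\qquad(\kappa_A^2-1)|X'(1)|\le2T(1,\kappa_A). \tag{7}$$

*Step 2: the coupling.* By universal convergence, $H$ omits $[1,\infty)$ on $\mathbb E(\infty)$. Being an open map, it also has no pole there. Fix $a\in(0,1)$. By (4), the function

$$\Delta_w=(1+aS_w)(1-wH)=(1+aS_0)(1-wH)+awG$$

is holomorphic and has no zero on $\mathbb E(\infty)$, for every $w\in[0,1]$. Since $\Delta_w=(1-w)\Delta_0+w\Delta_1$, the ratio $\Delta_0/\Delta_1$ omits $(-\infty,0]$. It equals $1$ at infinity. Proposition 2(a) gives

$$|(1+aS_0)X|\ge|1+aS_1|\tanh^2(s/2)\qquad\text{at } z=e^s,\ s>0.$$

Let $a\to1$, divide by $s^2$, and let $s\to0$. Using $1+S_0(1)=X(1)=S_1(1)=0$, we obtain

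$$|S_0'(1)X'(1)|\ge\tfrac14. \tag{8}$$

Set $\tau=1/(2|S_0'(1)|)$. Then $|X'(1)|\ge\tau/2$, and (7) gives the two bounds. The last claim follows because the classes are nested. ∎

For iteration (2), one finds $1/S_0'(1)=\alpha_x$ and $1/X'(1)=\alpha_\lambda$. We may therefore regard these two quantities as the effective step sizes of a general algorithm. Inequality (8) says that their product is at most 4, regardless of momentum, memory, or proximal steps.

We now show that every $\tau$ is attained. Given $\tau>0$, set $\theta=\min\{1,1/(2\tau)\}$ and iterate

$$\begin{aligned}
y_k&=(1-\theta)v_k+\theta x_k,\\
(1+\theta)x_{k+1}&=x_k+\theta v_k-\tau\big(\nabla f(y_k)+A^\top\lambda_k\big),\\
v_{k+1}&=(1-\theta)v_k+\theta x_{k+1},\\
\lambda_{k+1}&=\lambda_k+\tfrac1{4\tau}\big(A(2x_{k+1}-x_k)-b\big).
\end{aligned}\tag{9}$$

This is the Condat–Vũ method with the averaging used in [17], together with a term that pulls $x$ toward $v$. If $\tau\le\frac12$, then $v_k=x_k$ for $k\ge1$, and (9) is iteration (2) with

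$$\alpha_x=\tau/2,\qquad\alpha_\lambda=1/(4\tau),\qquad\gamma=2,\qquad\mu=0. \tag{10}$$

Li and Grigas [6] obtain bounds of the same shape as the one below, with parameters tuned to the class. Here we need one parameter choice to work on all classes simultaneously.

Let $D_f(v)=f(v)-f(x_\star)-\langle\nabla f(x_\star),v-x_\star\rangle$, and define

$$U_\tau=\frac{\|x-x_\star\|^2+\|v-x_\star\|^2}\tau+4\tau\|\lambda-\lambda_\star\|^2+\frac2\theta D_f(v),\qquad\delta_\tau=\min\Big\{\frac\tau{\kappa_f},\frac1{\tau\kappa_A^2}\Big\}.$$

**Proposition 5 (Lyapunov function).** *For each problem in $\mathcal P(\kappa_f,\kappa_A)$, there is a function $V$ of the state with $0.4\,U_\tau\le V\le1.6\,U_\tau$ such that $V_{k+1}\le(1-\delta_\tau/128)V_k$ along (9).*

**Theorem 2 (Attainment).** *For every $\tau>0$, the single-loop algorithm (9) is universally convergent. For all $\kappa_f,\kappa_A\ge1$, it satisfies*

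$$T(\kappa_f,\kappa_A)\le256\max\{\kappa_f/\tau,\ \tau\kappa_A^2\}.$$

*Proof.* The error $\|y_k-x_\star\|$ is at most a constant times $\sqrt{V_k}$. Proposition 5 therefore gives $\log(1/\rho)\ge\delta_\tau/256$. ∎

### 3.4 Algorithms that converge on one class

We next drop universal convergence and allow inner loops. The algorithm may be arbitrarily slow on $\mathcal P(\kappa_f,\kappa_A)$. We measure its speed only on two easy subclasses.

**Theorem 3 (Two easy subclasses).** *Let $\kappa_f\ge8$ and $\kappa_A\ge2$. Suppose an algorithm of type $(N,d)$ with $M$ stored vectors converges on $\mathcal P(\kappa_f,\kappa_A)$. Then*

$$\max\{1,\ T(\kappa_f,1),\ T(2,\kappa_A)\}\ \ge\ \frac{\sqrt{\kappa_f}\,\kappa_A}{90\,d\min\{N,M\}\log(N\kappa_f\kappa_A)}.$$

*If $N=1$, the right side can be replaced by $\sqrt{\kappa_f}\,\kappa_A/(33d)$.*

*Proof.* The left side is the quantity $T_*$ in (5). We may assume $dT_*\le\sqrt{\kappa_f}\,\kappa_A$, since otherwise both claims hold.

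By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [19, Section 6.4]. By the three-circles theorem for subharmonic functions [19, Section 2.6],

$$\varphi(s)=\max_{|z|=e^s}\log\operatorname{spr}\Psi(z)$$

is convex for $s>-1/T_*$.

Put $s_1=1/(2T_*\Gamma)$. Then $0$ is the convex combination of $-1/(2T_*)$ and $s_1$ with weights $1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$. By (6) and Propositions 3 and 4,

$$\log\kappa_f\le\varphi(0)\le\frac{\Gamma}{1+\Gamma}+\frac\Gamma{1+\Gamma}\log\Lambda(s_1)\le1+\log\Lambda(s_1).$$

Therefore

$$16\,d^2T_*^2\Gamma^2\ge(\kappa_f/e-1)(\kappa_A^2-1)\ge0.16\,\kappa_f\kappa_A^2,$$

which is the first claim.

Now let $N=1$ and $s=1/(5T_*)$. By (4), both $\Phi_0$ and $1+\frac12S_{w_0}$ omit $(-\infty,0]$ on $\mathbb E(T_*)$. Their values at $1$ are $1/\kappa_f$ and $1$. At $z=e^s$, Proposition 2(b) gives

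$$0<\Phi_0\le\frac{36}{25\kappa_f},\qquad1+\tfrac12S_{w_0}\ge\frac{25}{36}.$$

The second inequality implies $\Phi_{w_0}\ge7/18$, so $\Psi(e^s)\ge\kappa_f/4$. Proposition 3 now yields

$$400\,d^2T_*^2\ge(\kappa_f-4)(\kappa_A^2-1)\ge\tfrac38\kappa_f\kappa_A^2,$$

which gives the second claim. ∎

## 4 Results

We first compare the whole single-loop class with the family in [1].

**Corollary 1 (The best possible rates).** *Take any universally convergent single-loop algorithm, with time constant $T$, and let $\tau$ be given by Theorem 1.*

*(a) Algorithm (9) with this $\tau$ has time constant at most $2^{11}\,T(\kappa_f,\kappa_A)$ for all $\kappa_f,\kappa_A^2\ge2$.*

*(b) Iteration (2), with the parameters (10) evaluated at $\min\{\tau,\frac12\}$, has time constant at most $2^{13}\,T(\kappa_f,\kappa_A)$ whenever $2\le\kappa_f\le\kappa_A^2$.*

*(c) If $\kappa_f,\kappa_A^2\ge2$ and $T(\kappa_f,\kappa_A)\le C\sqrt{\kappa_f}\,\kappa_A$, then $\sqrt{\kappa_f}/\kappa_A\in[\tau/(8C),\ 8C\tau]$.*

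*Proof.* Parts (a) and (c) follow directly from Theorems 1 and 2, as does (b) when $\tau\le\frac12$. If $\tau>\frac12$ and $\kappa_f\le\kappa_A^2$, then $\max\{2\kappa_f,\kappa_A^2/2\}\le4\tau\kappa_A^2$, which gives (b). ∎

The experiments in [1] vary $\kappa_A$ with $\kappa_f=2$. Part (b) covers this regime for $\kappa_A\ge\sqrt2$. There, no universally convergent single-loop design can improve on a single member of the family (2) by more than an absolute constant factor.

Next, suppose we know only that $\kappa_f,\kappa_A^2\le K$, for some large $K$. Each of $\mathcal P(K,1)$ and $\mathcal P(2,\sqrt K)$ admits $T=O(\sqrt K)$ with its own tuning. By Theorem 3, every single-loop algorithm that converges on $\mathcal P(K,\sqrt K)$ has $T\ge K/33$ on one of these two subclasses. Iteration (2), with $\tau=\frac12$ in (10), has $T\le512K$ on the entire class. Thus, measured by the worse of the two subclasses, acceleration gains at most a constant factor.

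Periodic controllers can overcome limits of time-invariant ones [20], and logarithmic grids are a standard way to handle unknown parameters [21]. Both ideas work here, but only with a long period. For a periodic schedule, let $\widehat T$ be the time constant measured in individual steps.

**Corollary 2 (Periodic schedules).** *Let $K=4^J$ with an integer $J\ge2$.*

*(a) Let the parameters of (2) or (9) follow any predetermined schedule of period $P$ that converges on $\mathcal P(K,\sqrt K)$. Then*

$$\max\{P,\ \widehat T(K,1),\ \widehat T(2,\sqrt K)\}\ge\frac K{675\log K}.$$

*(b) There is a schedule for (9), of period $20000J^2K$, such that*

$$\widehat T(\kappa_f,\kappa_A)\le4096\,J\sqrt{\kappa_f}\,\kappa_A\qquad\text{for all }\kappa_f,\kappa_A^2\in[1,K].$$

*Proof.* (a) We may assume $P\le K$. One period is one iteration of an algorithm of type $(P,P)$ with $M\le3$, and $\widehat T=PT$. Apply Theorem 3 and use $\log(PK^{3/2})\le\frac52\log K$.

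(b) Let $\tau=2^j$, where $j$ runs cyclically through $-J,\dots,J,\dots,-J+1$. Hold each of these $4J$ values for $\ell=5000JK$ steps.

Doubling or halving $\tau$ changes $U_\tau$ by a factor of at most 2. By Proposition 5, each stage, including the switch at its end, multiplies $U_\tau$ by at most $8e^{-\ell\delta_\tau/128}$.

In some stage, $\tau$ is within a factor 2 of $\sqrt{\kappa_f}/\kappa_A$, and then $\delta_\tau\ge1/(2\sqrt{\kappa_f}\,\kappa_A)$. Since $4J\log8\le\ell/(512K)$, one period multiplies $U_\tau$ by at most

$$8^{4J}\exp\Big(-\frac\ell{256\sqrt{\kappa_f}\,\kappa_A}\Big)\le\exp\Big(-\frac\ell{512\sqrt{\kappa_f}\,\kappa_A}\Big).$$

A period has $4J\ell$ steps, and $U_\tau$ controls the squared error. The bound follows. ∎

## 5 Conclusion

For universally convergent single-loop algorithms with linear time-invariant updates, we determined the best attainable rates as functions of both condition numbers, up to an absolute constant. One parameter describes them, and an algorithm that has the optimal order on one ray $\kappa_f\propto\kappa_A^2$ is polynomially suboptimal away from it. A related obstruction survives a fixed number of additional calls, and schedules remove it only when their period is long.

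We have not optimized the constants, and the lower bounds do not cover algorithms whose coefficients adapt to the iterates. We do not know whether the factor $\min\{N,M\}$ in Theorem 3 is necessary.

## A Proof of Proposition 1

Use the constraint (3) throughout. First take $f(x)=\frac12\|x\|^2$, for which $x_\star=0$. Start from the zero state and apply an input $\eta$ in iteration 0 only. From iteration 1 on, this is an ordinary trajectory of the algorithm. The impulse responses therefore decay with factor at most $e^{-1/T}$, so $S_w$ and $S_0$ are holomorphic on $\mathbb E(T)$.

Next take

$$f(x)=\tfrac12\|x\|^2-\tfrac12\langle h,x\rangle^2,\qquad h=(\sqrt{a_1},\sqrt{a_0}).$$

Its Hessian has eigenvalues $1$ and $1-a_0-a_1\ge1/\kappa_f$, and again $x_\star=0$. Fix $c\in\mathbb R^N$. Start from zero and add $c_ih$ to the gradient in the $i$th call of iteration 0. This amounts to the input $\eta_k^i=\omega_k^ih$, where

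$$\omega_k^i=c_i\mathbb 1_{k=0}-\langle h,y_k^i\rangle.$$

Taking $z$-transforms gives $(I+a_1S_w+a_0S_0)\widehat\omega=c$. As before, $\widehat\omega$ is holomorphic on $\mathbb E(T)$. Since $c$ is arbitrary, the matrix is invertible at every point of $\mathbb E(T)$.

Finally, take $f(x)=\frac12\|x\|^2+\langle(1,1),x\rangle$. This corresponds to the constant input $\eta_k^i=(1,1)$, and $x_\star=(0,-1)$. The final value theorem gives $S_w(1)\mathbf 1=0$ and $S_0(1)\mathbf 1=-\mathbf 1$. ∎

## B Proof of Proposition 2

The principal square root $\sqrt g$ has positive real part. For (a), the Schwarz lemma in the variable $e^{-1/T}/z$ gives

$$\left|\frac{\sqrt{g(z)}-\sqrt{g(\infty)}}{\sqrt{g(z)}+\sqrt{g(\infty)}}\right|\le e^{-s},$$

which implies both bounds. For (b), apply Harnack's inequality to $\operatorname{Re}\sqrt{g(e^\xi)}$ on the half-plane $\operatorname{Re}\xi>-1/T$, at the points $\xi=0$ and $\xi=s$. ∎

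## C Proof of Proposition 3

Write $q=1/z$ and $\Psi(q,w)=\Phi_w\Phi_0^{-1}$. For $w\in[w_0,1]$ and $|q|<1$, condition (4) on $\mathcal P(\kappa_f,\kappa_A)$ shows that $t\Phi_w+(1-t)\Phi_0$ is invertible for all $t\in[0,1]$. Hence $\Psi(q,w)$ has no eigenvalue in $(-\infty,0]$. Its principal logarithm

$$F(q,w)=\sum_{k\ge0}F_k(w)q^k$$

is holomorphic in $|q|<1$, and its spectrum lies in the strip $\mathbb S=\{|\operatorname{Im}\nu|<\pi\}$.

*Step 1: uniform bounds.* Write an entry of $S_w(z)$ as a ratio of coprime polynomials in $(z,\sqrt w)$. The denominator divides the characteristic polynomial, so it can be taken monic in $z$. For all but finitely many $w\in[w_0,1]$, no cancellation occurs, and its roots lie in $|z|\le\rho(\kappa_f,\kappa_A)<1$. By continuity, this holds for every $w\in[w_0,1]$.

Thus $F$ is jointly continuous. By Cauchy's estimate, for each $r_0<1$ there is a $C$ such that

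$$\|F_k(w)\|\le Cr_0^{-k}\qquad\text{for all } k\ge0 \text{ and } w\in[w_0,1]. \tag{11}$$

*Step 2: degrees.* Let $c_i\in[0,d]$ be the number of products with $A$ that precede the $i$th call within an iteration. Each factor $w$ requires one such product. Hence entry $(i,j)$ of the coefficient of $q^k$ in $S_w$ is a polynomial in $w$ of degree at most $dk+c_i-c_j$. It is zero if this number is negative.

These degree bounds are preserved by sums and products of power series. They also hold for $\Phi_0^{-1}$, which is independent of $w$ and lower triangular at $q=0$.

The constant term of $\Psi-I$ is strictly lower triangular. So only finitely many terms of the series $\sum_{l\ge1}(-1)^{l+1}(\Psi-I)^l/l$ contribute to each $F_k$. Therefore $F_k$ is a matrix polynomial in $w$ with the same degree bounds. Also $F_k(0)=0$, because $\Psi(q,0)=I$.

*Step 3: extension to complex $w$.* The map

$$\omega(\zeta)=w_0-(1-w_0)\frac{(1-\zeta)^2}{4\zeta}$$

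sends the unit circle onto $[w_0,1]$. Let $Z=\operatorname{diag}(\zeta^{c_i})$. By Step 2,

$$\widetilde F_k(\zeta)=\zeta^{dk}ZF_k(\omega(\zeta))Z^{-1}$$

is a polynomial in $\zeta$. By (11) and the maximum principle, its norm is at most $Cr_0^{-k}$ for $|\zeta|\le1$.

Hence, for $|p|<1$, the function $\widetilde F(p,\zeta)=\sum_k\widetilde F_k(\zeta)p^k$ is holomorphic in $|\zeta|<1$ and continuous up to the circle. On the circle it is similar to $F(p\zeta^d,\omega(\zeta))$, so its spectrum lies in $\mathbb S$. By Vesentini's theorem, the maximum principle applies to $\operatorname{spr}\exp(\pm i\widetilde F)$. The spectrum therefore lies in $\mathbb S$ for all $|\zeta|\le1$.

We conclude that the series $F(q,\omega(\zeta))$ converges locally uniformly, with spectrum in $\mathbb S$, on the set

$$0<|\zeta|\le1,\qquad|q|<|\zeta|^d. \tag{12}$$

*Step 4: a holomorphic curve.* Fix $s>0$ and $\phi\in\mathbb R$. For $\operatorname{Re}\xi>0$, set

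$$q(\xi)=e^{-\xi+i\phi},\qquad w(\xi)=w_0-(1-w_0)\sinh^2\Big(\frac{\sqrt{\xi^2-s^2}}{2d}\Big).$$

Both functions are holomorphic. We have $w(\xi)=\omega(\zeta)$ with $\zeta=\exp(-\sqrt{\xi^2-s^2}/d)$, where the root is chosen with nonnegative real part. Since $\xi^2\notin(-\infty,0]$,

$$2\big(\operatorname{Re}\sqrt{\xi^2-s^2}\big)^2=|\xi^2-s^2|+\operatorname{Re}\xi^2-s^2<|\xi^2|+\operatorname{Re}\xi^2=2(\operatorname{Re}\xi)^2.$$

So (12) holds along the curve. It follows that

$$B(\xi)=\tanh\big(F(q(\xi),w(\xi))/4\big)$$

is holomorphic on the right half-plane, with $\operatorname{spr}B<1$.

Define $t_0>0$ by $\sinh^2(t_0/2)=1/(\kappa_A^2-1)$, and put $\xi_0=(s^2+d^2t_0^2)^{1/2}$. Then $w(\xi_0)=0$, so $B(\xi_0)$ is the zero matrix. Hence $B(\xi)(\xi+\xi_0)/(\xi-\xi_0)$ is holomorphic.

Apply the maximum principle to its spectral radius on the circles $|\xi-\xi_0|=R\,|\xi+\xi_0|$, and let $R\uparrow1$. This gives

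$$\operatorname{spr}B(s)\le\frac{\xi_0-s}{\xi_0+s}.$$

Since $w(s)=w_0$, the eigenvalues of $\Psi$ at $z=e^{s-i\phi}$ are $\big((1+\beta)/(1-\beta)\big)^2$, where $\beta$ ranges over the eigenvalues of $B(s)$. Their moduli are at most $\xi_0^2/s^2=1+d^2t_0^2/s^2$. Finally, $t_0^2\le4\sinh^2(t_0/2)=4/(\kappa_A^2-1)$. ∎

## D Proof of Proposition 4

Write $T=T_*\ge1$, and let $D(z,t)=\det(I+t(\Psi(z)-I))$. Then $D(z,0)=1$, and each eigenvalue $\psi\ne1$ of $\Psi(z)$ gives a zero of $D(z,\cdot)$ at $t=1/(1-\psi)$. By Jensen's formula,

$$\max_{|t|\le t_1}|D(z,t)|\le B\quad\Longrightarrow\quad\operatorname{spr}\Psi(z)\le1+B/t_1. \tag{13}$$

We bound $D$ on the circle $|z|=e^{-1/(2T)}$ in two ways.

*In terms of $N$.* Let $p(a_1,a_0)=\det(I+a_1S_{w_0}+a_0S_0)$. For $(a_1,a_0)\in[0,\frac14]^2$, apply (4) on $\mathcal P(2,\kappa_A)$. It shows that the matrix $I+a_1S_{w_0}+a_0S_0$ has no eigenvalue in $(-\infty,0]$ at any point of $\mathbb E(T)$.

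The function $\exp\big(\frac1N\operatorname{tr}\log(I+a_1S_{w_0}+a_0S_0)\big)$ is then an $N$th root of $p$ that omits $(-\infty,0]$. Its value at infinity lies in $(0,1]$. Since $\coth(1/(4T))\le5T$, Proposition 2(a) gives $|p|\le(5T)^{2N}$ on our circle.

The same argument on $\mathcal P(\kappa_f,1)$ gives $|\det\Phi_0|\ge\kappa_f^{-N}(5T)^{-2N}$.

By Bernstein's growth inequality, a polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|x|+1)^N$ at every complex $x$. Apply this in each variable of $p$, with $x=8a_j-1$. We obtain $|p|\le35^{2N}(5T)^{2N}$ for all complex $|a_0|,|a_1|\le2$.

With $a=1-1/\kappa_f$, we have $D=p(at,a(1-t))/\det\Phi_0$. Thus (13), with $t_1=1$, gives

$$\operatorname{spr}\Psi\le1+\big(35^2\kappa_f(5T)^4\big)^N\le\big(\kappa_f(36T)^4\big)^N\le(\kappa_f\kappa_A)^{9N}.$$

The last step uses $T\le\sqrt{\kappa_f}\,\kappa_A$, $\kappa_f\ge8$, and $\kappa_A\ge2$.

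*In terms of $M$.* Put $R=e^{1/T}$. On $|z|=R$, Proposition 3 and the assumption $dT\le\sqrt{\kappa_f}\,\kappa_A$ give

$$\operatorname{spr}(\Psi-I)\le2+\tfrac{16}3\kappa_f\le6\kappa_f.$$

Hence $|D|\le(1+1/N)^N\le e$ on $|z|=R$, for $|t|\le t_1=1/(6N\kappa_f)$.

The matrices $\Phi_{w_0}$ and $\Phi_0^{-1}$ have realizations of order at most $M$. Thus $D(\cdot,t)$ is a rational function with at most $2M$ poles $z_j$, counted with multiplicity. They all satisfy $|z_j|\le e^{-1/T}$.

Multiply $D$ by the Blaschke factors $R(z-z_j)/(R^2-\overline{z_j}z)$. The product is holomorphic on $|z|\le R$, so it is bounded by $e$ there. On $|z|=e^{-1/(2T)}$, each factor has modulus at least

$$\frac{e^{-3/(2T)}-e^{-2/T}}{1-e^{-7/(2T)}}=\frac{\sinh(1/(4T))}{\sinh(7/(4T))}\ge\frac{\sinh(1/4)}{\sinh(7/4)}>\frac1{12}.$$

So $|D|\le e\cdot144^M$ on that circle, and (13) gives

$$\operatorname{spr}\Psi\le17N\kappa_f\,144^M\le(N\kappa_f\kappa_A)^{4M}.$$

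The smaller of the two bounds is at most $e^\Gamma$. ∎

## E Proof of Proposition 5

Shift the variables so that $x_\star=0$, $\lambda_\star=0$, and $b=0$, and replace $f$ by $D_f$. This leaves (9) unchanged and gives $f(0)=0$ and $\nabla f(0)=0$. Mark the next iterate by a plus sign, and write

$$\delta=\delta_\tau,\qquad w_0=\kappa_A^{-2},\qquad g=\nabla f(y),\qquad\Delta=x^+-x,\qquad\epsilon=x^+-v.$$

Let $R=\|v\|^2+\|\epsilon\|^2+\|\Delta\|^2$. The definition of $\delta$ implies

$$\delta\le\sqrt{w_0}\le1,\qquad\delta\tau\le w_0,\qquad\delta\le2\theta.$$

The primal updates read

$$v^+=v+\theta\epsilon,\qquad\Delta+\theta\epsilon=-\tau(g+A^\top\lambda).$$

*Step 1: energy.* Let $Q(x,\lambda)=\frac1\tau\|x\|^2-2\langle\lambda,Ax\rangle+4\tau\|\lambda\|^2$. Since $\|A\|\le1$,

$$Q(x,\lambda)\ge\tfrac3{4\tau}\|x\|^2,\qquad|2\langle\lambda,Ax\rangle|\le\tfrac1{2\tau}\|x\|^2+2\tau\|\lambda\|^2. \tag{14}$$

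The iteration gives

$$\tfrac1\tau\Delta-A^\top(\lambda^+-\lambda)=-g-\tfrac\theta\tau\epsilon-A^\top\lambda^+,\qquad-A\Delta+4\tau(\lambda^+-\lambda)=Ax^+.$$

Expanding the quadratic form, we find

$$Q^+-Q=-2\langle g+\tfrac\theta\tau\epsilon,\,x^+\rangle-Q(\Delta,\lambda^+-\lambda). \tag{15}$$

Since $x^+=v+\epsilon$, we also have

$$2\theta\langle\epsilon,x^+\rangle=\|v^+\|^2-\|v\|^2+\theta(2-\theta)\|\epsilon\|^2. \tag{16}$$

Next, $v^+-y=\theta\Delta=(1-\theta)(v-y)+\theta(x^+-y)$. Smoothness and convexity give

$$f(v^+)\le f(y)+\langle g,v^+-y\rangle+\tfrac{\theta^2}2\|\Delta\|^2,$$

$$f(y)+\langle g,v-y\rangle\le f(v),\qquad f(y)-\langle g,y\rangle\le-\tfrac12\|g\|^2.$$

Combining these three inequalities yields

$$\tfrac2\theta\big(f(v^+)-f(v)\big)\le2\langle g,x^+\rangle-2f(v)-\|g\|^2+\theta\|\Delta\|^2. \tag{17}$$

Set $E=Q+\frac1\tau\|v\|^2+\frac2\theta f(v)$. Using (14)–(17) and $\theta\le1/(2\tau)$, we obtain

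$$\begin{aligned}
E^+-E&\le-\tfrac1{4\tau}\|\Delta\|^2-\tfrac\theta\tau\|\epsilon\|^2-2f(v)-\|g\|^2\\
&\le-\tfrac\delta{4\tau}R-f(v)-\|g\|^2.
\end{aligned}\tag{18}$$

The last step uses $f(v)\ge\|v\|^2/(2\kappa_f)\ge\delta\|v\|^2/(2\tau)$.

*Step 2: cross term.* As in [18], we add a cross term to obtain decrease in the dual variable. Let $B=(AA^\top)^{-1}A$. Then $BA^\top=I$, $\|B\|\le w_0^{-1/2}$, and $A^\top B$ is an orthogonal projection. For $C=\langle\lambda,B(x+v)\rangle$,

$$\begin{aligned}
C^+-C&=-\tau\|\lambda\|^2-\tau\langle\lambda,Bg\rangle+\tfrac1{4\tau}\big\langle v+\epsilon+\Delta,\ A^\top B(2v+(1+\theta)\epsilon)\big\rangle\\
&\le-\tfrac\tau2\|\lambda\|^2+\tfrac\tau{2w_0}\|g\|^2+\tfrac5{4\tau}R.
\end{aligned}\tag{19}$$

Here we bounded the last inner product by $\sqrt{3R}\sqrt{8R}\le5R$.

*Step 3: conclusion.* Let $V=E+\frac\delta{10}C$. Since $\delta\|B\|\le1$,

$$\tfrac\delta{10}|C|\le\tfrac1{20\tau}\big(\|x\|^2+\|v\|^2\big)+\tfrac\tau{10}\|\lambda\|^2.$$

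Together with (14), this gives $0.4\,U_\tau\le V\le1.6\,U_\tau$.

Because $x=v+\epsilon-\Delta$, we have $\|x\|^2+\|v\|^2\le4R$. Now (18), (19), and the bounds $\delta\tau\le w_0$ and $\delta\le2\theta$ give

$$V^+-V\le-\tfrac\delta{8\tau}R-\tfrac{\delta\tau}{20}\|\lambda\|^2-f(v)\le-\tfrac\delta{80}U_\tau\le-\tfrac\delta{128}V. \qquad ∎$$
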